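\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}

\newcommand\A{\mathsf{A}}
\newcommand\CC{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\F{\mathcal{F}}
\newcommand\X{\mathcal{X}}
\newcommand\Ent{\mathcal{E}}
\newcommand\E{\mathbb{E}}
\newcommand\x{\boldsymbol{x}}
\newcommand\y{\boldsymbol{y}}
\newcommand\z{\boldsymbol{z}}
\newcommand\err{\mathrm{err}}
\newcommand\dis{\mathrm{dis}}
\newcommand\loss{\mathrm{loss}}
\newcommand\KL{\mathrm{KL}}
\newcommand\nag{n^{\mathrm{ag}}}
\newcommand\nre{n^{\mathrm{re}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Constant-Factor Bounds for Pure Private Agnostic Learning\\ with User-Level Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

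\begin{document}
\maketitle

\begin{abstract}
Training data is often collected from people who each supply many examples, all of which must be protected together. We study how many such users are needed for agnostic learning under pure differential privacy. Li, Wang and Ye conjectured that their upper bound for general concept classes can be lowered to match the known lower bound up to logarithmic factors. We prove a stronger statement in which no logarithms are lost. Our bound is the best possible in terms of the VC and representation dimensions, up to an absolute constant, in all parameters simultaneously. It comes from a black-box transformation of realizable learners into agnostic ones, which preserves properness and has optimal overhead for every class once each user holds $\ln^2(1/\alpha)$ examples, where $\alpha$ is the excess error. Finally, we allow users to hold different numbers of examples and characterize learnability at every noise level up to a single factor of $\ln(1/\alpha)$.
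\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits what the output of an algorithm reveals about any one person. Private learning~\cite{KLNRS11} asks how much data a learner needs under this constraint. In the \emph{user-level} model, each of $n$ users holds $m$ independent examples, and the guarantee covers the whole contribution of a user. The \emph{item-level} model is the case $m=1$.

Under pure DP, two parameters of a concept class are relevant: its VC dimension $d$ and its representation dimension $R$~\cite{BNS19}. The second can be arbitrarily larger than the first~\cite{FX14}. For excess error $\alpha$ and privacy parameter $\varepsilon$, the main theorem of Li, Wang and Ye~\cite{LWY24} gives an agnostic learner with
\begin{equation}\label{eq:old}
\widetilde O\left(\frac{R}{\varepsilon}+\frac{R}{\sqrt m\alpha\varepsilon}+\frac{d}{m\alpha^2}\right)
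\end{equation}
users. The lower bound of Ghazi et al.~\cite{GKK23} is
\begin{equation}\label{eq:oldlower}
\widetilde\Omega\left(\frac{R}{\min(1,m\alpha)\varepsilon}+\frac{d}{\sqrt m\alpha\varepsilon}+\frac{d}{m\alpha^2}\right).
\end{equation}
The two can differ by a factor of $\alpha^{-1/2}$. Li, Wang and Ye matched~\eqref{eq:oldlower} for thresholds, up to logarithmic factors, and conjectured that this is possible in general. One can ask for more:
\begin{quote}\centering
\emph{What is the user complexity of pure private agnostic learning, up to a constant factor?}
\end{quote}

Both bounds assume that all users hold the same number of examples, and removing this assumption is the other problem posed in~\cite{LWY24}. Both also concern the worst case over the noise level, although the best concept often has small error. This suggests a second question:
\begin{quote}\centering
\emph{Which collections of users of unequal sizes suffice to learn at a given noise level?}
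\end{quote}

\subsection{Our Results}

Let $\beta$ be the failure probability, and let $R_\alpha$ be the representation dimension at accuracy $\alpha$. It satisfies $R\le R_\alpha=O(R\ln(1/\alpha))$. Section~\ref{sec:pre} contains the definitions.

\paragraph*{A Bound Without Hidden Logarithms.} Every class can be learned agnostically with
\begin{equation}\label{eq:new}
O\left(\frac{R_\alpha+\ln(1/\beta)}{\min(1,m\alpha)\varepsilon}+\frac{d+\ln(1/\beta)}{\sqrt m\alpha\varepsilon}+\frac{d+\ln(1/\beta)}{m\alpha^2}\right)
\end{equation}
users (Theorem~\ref{thm:explicit}). This proves the conjecture. For $m\ge1/\alpha$, the bound is tight up to an absolute constant for \emph{every} class. For all $m$, substituting $R\ln(1/\alpha)$ for $R_\alpha$ gives the optimal bound in terms of $R$ and $d$.

\paragraph*{From Realizable to Agnostic Learning.} More generally, we transform any private realizable learner into an agnostic one (Theorem~\ref{thm:main}). If $m\ge\ln^2(1/\alpha)$ or $\varepsilon\ge\alpha\ln(1/\alpha)$, the transformation loses only constant factors and adds $O(\Phi)$ users, where
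\begin{equation}\label{eq:phi}
\Phi=\bigl(d+\ln(1/\beta)\bigr)\left(\frac1\varepsilon+\frac1{\sqrt m\alpha\varepsilon}+\frac1{m\alpha^2}\right).
\end{equation}
Every agnostic learner needs $\Omega(\Phi)$ users. The transformation preserves properness, so this also determines the cost of proper agnostic learning in terms of its realizable counterpart. Outside the stated range there is one more additive term, which we do not know to be necessary for every class.

\paragraph*{Unequal Contributions and Low Noise.} For arbitrary sizes $m_1,\dots,m_n$ and any bound $\eta$ on the optimal error, we give necessary conditions and sufficient conditions that agree up to $O(\ln(1/\alpha))$ (Theorem~\ref{thm:unequal}). Even for equal sizes, this improves the last two terms of~\eqref{eq:oldlower} by factors of $\sqrt\eta$ and $\eta$. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{User complexity for constant $\beta$ and $m\le1/\alpha^2$.}\label{tab}
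\medskip
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Setting & Upper bound in~\cite{LWY24} & This work & Optimality\\
\midrule
Any class & $\widetilde O\big(\frac{R}{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ & $O\big(\frac{R\ln(1/\alpha)}{\min(1,m\alpha)\varepsilon}+\frac d{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ & constant factor, worst class\\[6pt]
Any class, $m\ge1/\alpha$ & as above & $\Theta\big(\frac{R_\alpha}{\varepsilon}+\frac d{\sqrt m\alpha\varepsilon}+\frac d{m\alpha^2}\big)$ & constant factor, every class\\[6pt]
Optimal error $\le\eta$ & as above & $\widetilde\Theta\big(\frac{R}{\min(1,m\alpha)\varepsilon}+\frac{d\sqrt\eta}{\sqrt m\alpha\varepsilon}+\frac{d\eta}{m\alpha^2}\big)$ & factor $\ln(1/\alpha)$, every class\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Technical Overview}

\paragraph*{A Private Prior.} The term $R/(\sqrt m\alpha\varepsilon)$ in~\eqref{eq:old} is the price of selecting among $e^{\widetilde O(R)}$ hypotheses. We instead run a realizable learner on every labeling of an unlabeled sample, take the pointwise maximum of the output distributions, and normalize. The resulting distribution is still private. It places mass $e^{-L}$ near any given concept, where $L$ exceeds $d$ only by a logarithmic factor. We use it as the base measure of the exponential mechanism.

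\paragraph*{Removing the Logarithms.} Two concepts at distance $r$ can be compared at a privacy cost proportional to $\sqrt r$. We therefore narrow down the candidates in rounds, so that the growing number of choices is offset by their shrinking distances. The intermediate results cannot be published, since publishing even a coarse hypothesis costs $\Omega(R/\varepsilon)$ users. We store them as hidden labelings of small unlabeled samples. Each round reads the previous labeling only through a function of low sensitivity, and so the privacy loss does not accumulate.

\paragraph*{Comparing Concepts.} Counting the labelings of all $nm$ examples would lose a factor of $\ln m$. We use weighted and clipped differences of losses, which can be analyzed by contraction instead. The weights also accommodate users of different sizes.

\subsection{Related Work}

Beimel, Nissim and Stemmer~\cite{BNS19} characterized pure private realizable learning by the representation dimension, and~\cite{GKM21,GKK23} extended this to user-level privacy. Item-level transformations from realizable to agnostic learning appear in~\cite{BNS15,ABMS20,LWY25}. They also cover approximate DP. Their analysis uses the fact that a labeling has at most two extensions to a new example, whereas it may have $m^{\Omega(d)}$ extensions to a new user. Unequal contributions have been studied for distribution estimation~\cite{LSY20} and, with weighting and clipping, for mean estimation~\cite{CFMT23}.

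We borrow several ideas. The hidden labelings adapt the iterated relabeling of~\cite{BNS15}. Scores that minimize an error term plus a disagreement term come from~\cite{LWY24,LWY25}, and clipped pairwise scores from~\cite{GKK23}. Our prior is Shtarkov's normalized maximum likelihood distribution~\cite{Sht87}, applied to a private learner. Pointwise maxima of private output distributions also occur in the lower bounds of Yu, Deng and Liu~\cite{YDL27}, who characterize item-level learning at constant accuracy. Boosting a distribution over hypotheses appears in~\cite{AMSY24}, and our lower bounds use the coupling method of~\cite{ASZ21}.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notation.} Throughout, $0<\varepsilon\le1$ and $0<\alpha,\beta\le1/16$. The symbols $O,\Omega,\Theta$ hide absolute constants only, and a tilde hides factors polylogarithmic in $1/\alpha$ and $1/\beta$. The letter $K$ denotes a sufficiently large absolute constant that may vary between statements. We write $t_+=\max(t,0)$.

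User $i$ holds $m_i$ examples $z_{i,j}\in\X\times\{0,1\}$, where $\X$ is countable. The sizes are public. Two datasets are neighbors if they differ in the examples of one user.\footnote{For equal sizes, the add/remove convention of~\cite{LWY24} gives the same user complexities up to constants. In one direction, a replacement is two edits and Lemma~\ref{lem:sub} restores $\varepsilon$. In the other, pad or subsample the input to $n$ users and shuffle it.}

\begin{definition}[Differential Privacy~\cite{DMNS06}]
An algorithm $\A$ is $\varepsilon$-DP if $\Pr[\A(\z)\in O]\le e^\varepsilon\Pr[\A(\z')\in O]$ for all neighbors $\z,\z'$ and all events $O$.
\end{definition}

A statistic has sensitivity $\Delta$ if its values on neighbors differ by at most $\Delta$.

\subsection{Learning}

Fix a class $\CC\subseteq\{0,1\}^\X$ with at least three concepts and finite VC dimension $d$.\footnote{Our constructions may be run on a countable, pointwise dense subclass, which has the same optimal error. This disposes of measurability issues.} Put
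\[
b=\ln(1/\beta),\qquad v=d+b.
\]
All examples are drawn independently from a distribution $\D$. Let $\loss_h(x,y)=\mathbf 1[h(x)\ne y]$ and $\err(h)=\E\,\loss_h$. Let $c\oplus h$ be the indicator of $c(x)\ne h(x)$, and call $\dis(c,h)=\E[c\oplus h]$ the distance between $c$ and $h$. The \emph{excess error} of $h$ is $\err(h)-\inf_{c\in\CC}\err(c)$.

An $(\alpha,\beta)$-agnostic learner achieves excess error at most $\alpha$ with probability at least $1-\beta$ for every $\D$. A realizable learner has to do so only when some concept has error zero, but it must be private on all inputs. A learner is proper if it always outputs a member of $\CC$. When all $m_i=m$, we denote by $\nag(\alpha,\beta)$ and $\nre(\alpha,\beta)$ the least numbers of users of $\varepsilon$-DP agnostic and realizable learners.

Let $\Ent(u)$ be the logarithm of the largest number of concepts with pairwise distances greater than $u$, maximized over distributions on $\X$. Under every distribution, some $e^{\Ent(u)}$ concepts thus cover $\CC$ at radius $u$. Haussler~\cite{Hau95} proved that
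\begin{equation}\label{eq:haussler}
\Ent(u)=O(d\ln(e/u))\qquad(0<u\le1).
\end{equation}

\subsection{Probabilistic Representation Dimension}

Consider a random finite set of hypotheses that, for each $c\in\CC$ and each distribution, contains a hypothesis within distance $u$ of $c$ with probability at least $3/4$. The least possible logarithm of its maximum size is $R_u$, and $R=R_{1/4}$. In the notation of~\cite{LWY24}, $R_u=\mathrm{RepD}_{u,1/4}(\CC)$. It is known that $R=\Omega(d)$~\cite{BNS19}. We work with distributions over single hypotheses.

\begin{definition}
A \emph{fixed $(u,L)$-prior} is a distribution $\pi$ on hypotheses such that, for all $\D$ and $c\in\CC$,
\begin{equation}\label{eq:prior}
\pi\{h:\dis(c,h)\le u\}\ge e^{-L}.
\end{equation}
A \emph{private $(u,L)$-prior} assigns a distribution $\pi$ to each dataset. We require that sampling from $\pi$ be $4\varepsilon$-DP and that, for each $\D$ and $c$, inequality~\eqref{eq:prior} hold with probability at least $1-2\beta$.
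\end{definition}

A fixed prior is a private prior that needs no users.

\begin{lemma}\label{lem:prior}
\begin{enumerate}
\item[(a)] There is a fixed $(u,R_u+1)$-prior. If a fixed $(u,L)$-prior exists, then $R_u\le L+2$ and $\Ent(2u)\le L$.
\item[(b)] For $0<u\le\gamma\le1/4$, we have $R_u=O(R_\gamma\ln(1/u)/\ln(1/\gamma))$.
\item[(c)] On any one dataset, the output distribution of an $\varepsilon$-DP $(u,\beta)$-realizable learner with $n$ users is a fixed $(u,\varepsilon n+1)$-prior.
\end{enumerate}
\end{lemma}

\subsection{Tools from Differential Privacy}

The exponential mechanism~\cite{MT07} with base measure $\pi$ and score $Q\ge0$ samples from the distribution proportional to $e^{-Q}\pi$. If $Q$ changes uniformly by at most $\delta$, or $\pi$ changes by a factor between $e^{-\delta}$ and $e^\delta$, then output probabilities change by a factor of at most $e^{2\delta}$.

\begin{lemma}\label{lem:exp}
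Let $\pi$ be a distribution, let $G$ and $B$ be sets with $\pi(G)\ge e^{-L}$, and let $Q\ge0$ be a random score. Suppose $\Pr[Q(h)>0]\le e^{-P}$ for each $h\in G$, and $\Pr[Q(h)<P]\le e^{-P}$ for each $h\in B$. If $P\ge L+b+2$, the exponential mechanism outputs a member of $B$ with probability at most $\beta$.
\end{lemma}

We also use amplification by subsampling~\cite{KLNRS11} in the following form.

\begin{lemma}\label{lem:sub}
Suppose an algorithm is $\varepsilon_0$-DP with respect to one of its inputs. If this input is taken from a uniformly random member of a block of $k$ otherwise unused users, the algorithm is $(e^{\varepsilon_0}-1)/k$-DP with respect to these users.
\end{lemma}

\section{User-Level Tests and Private Priors}\label{sec:tools}

This section builds the components of our learners. We measure the strength of a group of users by
\[
S(r,\gamma)=\sum_i\min\left\{\frac{m_i\gamma^2}{r},\ \varepsilon\gamma\sqrt{\frac{m_i}{r}},\ \varepsilon m_i\gamma,\ \varepsilon\right\}.
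\]
It describes how well the group can detect an error gap of $\gamma$ between concepts at distance $r$. We abbreviate $S(u)=S(u,u)=\varepsilon\sum_i\min(1,m_iu)$. The first test decides whether an event has probability of order $u$ or much more.

\begin{lemma}[Distance Test]\label{lem:dist}
Let $u>0$, $P\ge1$ and $S(u)\ge KP$. There are statistics $\Lambda(f)\ge0$ of sensitivity $\varepsilon$, one for each Boolean function $f$ of an example, that read at most the first $1/u$ examples of each user and satisfy the following.
\begin{enumerate}
\item[(a)] If $\E f\le u$, then $\Lambda(f)=0$ with probability at least $1-e^{-P}$.
\item[(b)] Suppose that, under every distribution, a class $\F$ is covered at $L_1$ radius $2u$ by at most $e^P$ Boolean functions. With probability at least $1-e^{-P}$, all $f\in\F$ with $\E f>64u$ have $\Lambda(f)\ge P$.
\end{enumerate}
\end{lemma}

We call $u$ the \emph{scale} and $P$ the \emph{height} of the test. Part (b) applies to $\{\loss_c:c\in\CC\}$ and to $\{c\oplus h:c\in\CC\}$ whenever $P\ge\Ent(2u)$. It also applies to a single function, so Lemma~\ref{lem:exp} with the score $\Lambda(\loss_h)$ gives a version of the realizable bound of~\cite{GKK23}.

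\begin{corollary}\label{cor:real}
Given a fixed $(u,L)$-prior and users with $S(u)\ge K(L+b)$, there is a $2\varepsilon$-DP $(64u,\beta)$-realizable learner that reads at most the first $1/u$ examples of each user.
\end{corollary}

Next we turn a realizable learner $\A$ into a prior. For an unlabeled dataset $\x$, let $\A_{\x,c}$ be the output distribution of $\A$ when $\x$ is labeled by $c$. There are finitely many such distributions. Using densities with respect to their sum, define
\[
\pi_{\x}(h)\ \propto\ \max_{c\in\CC}\A_{\x,c}(h).
\]

\begin{lemma}\label{lem:env}
Let $\A$ be a $2\varepsilon$-DP $(u,\beta)$-realizable learner that reads $N$ examples at fixed positions. For every $\delta>0$, the map $\x\mapsto\pi_{\x}$ is a private $(u,L)$-prior with $L=1+\Ent(\delta)+2\varepsilon N\delta$. In particular, one may take $L=O(d\ln(e+\varepsilon N/d))$. If $\A$ is proper, then $\pi_{\x}$ is supported on $\CC$.
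\end{lemma}

The second test compares nearby concepts.

\begin{lemma}[Comparison Test]\label{lem:comp}
Let $r,\gamma,\beta'\in(0,1]$ and $P\ge H:=d\ln(e/r)+\ln(1/\beta')$. Assume either that $\gamma\le r$ and $S(r,\gamma)\ge KP$, or that there are at least
\begin{equation}\label{eq:compcost}
K\left(\frac{Hr}{m\gamma^2}+\frac P\varepsilon\left(\frac{\sqrt r}{\sqrt m\gamma}+\frac1{m\gamma}+1\right)\right)
\end{equation}
users of size $m$. Then there are statistics $t(c,c')\ge0$ of sensitivity $2\varepsilon$ such that, with probability at least $1-\beta'$, all $c,c'\in\CC$ with $\dis(c,c')\le r$ satisfy
\begin{equation}\label{eq:comp}
\begin{aligned}
t(c,c')&=0&&\text{if }\err(c)-\err(c')\le\gamma/16,\\
t(c,c')&\ge P&&\text{if }\err(c)-\err(c')\ge\gamma.
\end{aligned}
\end{equation}
\end{lemma}

To use this test we must restrict attention to a set of small diameter. A data-dependent set can change abruptly between neighbors, so we describe it by a penalty function.

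\begin{definition}
A function $p:\CC\to[0,\infty)$ is a \emph{$(\Gamma,r,P)$-locator} if it vanishes at some concept of excess error at most $\Gamma$, and the set $\{p<P\}$ has diameter at most $r$. A function $q:\CC\to[0,\infty)$ is a \emph{$(\Gamma,P)$-filter} if it vanishes somewhere, and all members of $\{q<P\}$ have excess error at most $\Gamma$.
\end{definition}

We obtain a filter by comparing each concept with those whose penalty is not much larger than its own.

\begin{lemma}\label{lem:filter}
Let $\lambda=\lceil16\Gamma/\gamma\rceil+1$, let $p$ be a $(\Gamma,r,\lambda P)$-locator, and let $t$ satisfy~\eqref{eq:comp} for all pairs within distance $r$. Then
\begin{equation}\label{eq:filter}
q(c)=\max\left\{\bigl(p(c)-(\lambda-1)P\bigr)_+,\ \sup_{c'\in\CC}\min\bigl\{t(c,c'),\,(p(c)+P-p(c'))_+\bigr\}\right\}
\end{equation}
is a $(\Gamma+\gamma,P)$-filter. For arbitrary $p$ and $t$, a uniform change of $\delta$ in $p$ changes $q$ by at most $2\delta$, and such a change in $t$ changes $q$ by at most $\delta$.
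\end{lemma}

The last component is the \emph{release step}. It takes a function $q$, a private $(u,L)$-prior $\pi$, and a distance test $\Lambda$ of scale $u$ and height $P$, all obtained from disjoint groups of users. It runs the exponential mechanism with base measure $\pi$ and score
\[
Q(h)=\inf_{c\in\CC}\{q(c)+\Lambda(c\oplus h)\}.
\]
This step is $8\varepsilon$-DP for the users behind $\pi$ and $\Lambda$. A uniform change of $\delta$ in $q$ changes its output probabilities by a factor of at most $e^{2\delta}$.

\begin{lemma}\label{lem:release}
Suppose $q$ is a $(\Gamma,P)$-filter and $P\ge\max\{L+b+2,\Ent(2u)\}$. With probability at least $1-3\beta$, the release step outputs a hypothesis within distance $64u$ of a concept of excess error at most $\Gamma$.
\end{lemma}

The quantity $S$ also limits what any private learner can do.

\begin{lemma}\label{lem:lower}
Let $\eta\in[0,1]$ and $r=\min(1,\eta+\alpha)$. Suppose an $\varepsilon$-DP algorithm has excess error at most $\alpha$ with probability at least $1-\beta$ whenever $\inf_{c\in\CC}\err(c)\le\eta$. Then $S(r,\alpha)=\Omega(d+b)$ and $S(\alpha)=\Omega(R+b)$.
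\end{lemma}

\section{Equal Contributions}\label{sec:equal}

In this section every user holds $m$ examples. The zero function is a locator with $r=1$, so one comparison test already gives a filter. Together with Lemma~\ref{lem:env}, this replaces $R$ in the second term of~\eqref{eq:old} by $d$ times a logarithm. To remove the logarithm, we need a filter of height $P\gg v$ without paying $P/(\sqrt m\alpha\varepsilon)$.

We get it by turning filters back into locators. Given $q$ and $P$, the \emph{relabeling step} takes an unlabeled sample $\x\in\X^\ell$. It draws one of the labelings $\y$ of $\x$ realized by $\CC$ with probability proportional to $e^{-Q(\y)}$, and returns the function $p$, where
\[
Q(\y)=\inf_{c\in\CC}\{q(c)+\|c(\x)-\y\|_1\},\qquad p(c)=(\|c(\x)-\y\|_1-P)_+.
\]
Neither $\y$ nor $p$ is published.

\begin{lemma}\label{lem:relabel}
Let $q$ be a $(\Gamma,P)$-filter, let $r,\beta'\in(0,1]$ and $P'>0$, and let $\x$ be a fresh i.i.d.\ sample. Suppose
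\[
P\ge d\ln(e\ell/d)+\ln(1/\beta')\quad\text{and}\quad \ell r\ge K\bigl(P+P'+d\ln(e/r)+\ln(1/\beta')\bigr).
\]
Then $p$ is a $(\Gamma,r,P')$-locator with probability at least $1-2\beta'$.
\end{lemma}

We alternate Lemmas~\ref{lem:filter} and~\ref{lem:relabel}. In each round the height doubles and the diameter shrinks by a factor of $16$, so the costs form geometric series.

\begin{lemma}\label{lem:chain}
For every $P\ge v$, there is a procedure with
\[
O\left(\frac v{m\alpha^2}+\frac v{\sqrt m\alpha\varepsilon}+\frac P{m\alpha\varepsilon}+\frac v\varepsilon\Big(\frac Pv\Big)^6\right)
\]
users that produces an $(8\alpha,P)$-filter with probability at least $1-6\beta$. If its result is used only in a release step, the released hypothesis is $4\varepsilon$-DP with respect to these users.
\end{lemma}

We only need $P/v$ to be logarithmic, which makes the last term harmless. When $m\le1/\alpha$, one release step with the prior of Lemma~\ref{lem:env} finishes the algorithm. When $m>1/\alpha$, we first release a coarse hypothesis and then select among the concepts near it. This gives our main result, in which $\Phi$ is defined by~\eqref{eq:phi}.

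\begin{theorem}\label{thm:main}
For every class $\CC$ and every $m$,
\[
\frac1K\bigl(\nre(\alpha,\beta)+\Phi\bigr)\ \le\ \nag(\alpha,\beta)\ \le\ K\left(\nre\Big(\frac\alpha K,\frac\beta K\Big)+\Phi+\frac{\Ent(\alpha/K)}{m\alpha\varepsilon}\right).
\]
The last term is $O(\Phi)$ if $m\ge\ln^2(1/\alpha)$ or $\varepsilon\ge\alpha\ln(1/\alpha)$. The same inequalities hold when both user complexities refer to proper learners.
\end{theorem}

Substituting Corollary~\ref{cor:real} makes the bound explicit.

\begin{theorem}\label{thm:explicit}
For every class $\CC$ and every $m$,
\[
\nag(\alpha,\beta)=O\left(\frac{R_\alpha+b}{\min(1,m\alpha)\varepsilon}+\frac{d+b}{\sqrt m\alpha\varepsilon}+\frac{d+b}{m\alpha^2}\right),\qquad R_\alpha=O(R\ln(1/\alpha)).
\]
The bound is optimal in the following senses.
\begin{enumerate}
\item[(a)] It is tight up to a constant factor for every class when $m\ge1/\alpha$.
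\item[(b)] It is tight up to a constant factor for every $m$ when $R_\alpha=O(R)$. This includes thresholds on a finite domain.
\item[(c)] For every $\alpha$ and all integers $3\le d\le k$, some class with VC dimension $d$ and $R\le12k$ requires, for all $m,\beta,\varepsilon$, a constant fraction of the displayed bound with $k\ln(1/\alpha)$ in place of $R_\alpha$.
\end{enumerate}
\end{theorem}

\section{Unequal Contributions and Low Noise}\label{sec:unequal}

We now allow arbitrary sizes $m_1,\dots,m_n$ and assume that the optimal error is at most $\eta$. The case $\eta=1$ is unrestricted agnostic learning.

Any two concepts with error $O(\eta+\alpha)$ are within distance $O(\eta+\alpha)$. A distance test applied to the losses therefore gives a locator of this diameter. We follow it with one comparison test and one release step. Lemma~\ref{lem:lower} shows that the result is nearly optimal.

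\begin{theorem}\label{thm:unequal}
Let $\eta\in[0,1]$ and $r=\min(1,\eta+\alpha)$. If
\[
S(\alpha)\ge K\bigl(R\ln(1/\alpha)+b\bigr)\quad\text{and}\quad S(r,\alpha)\ge K\bigl(d\ln(1/\alpha)+b\bigr),
\]
then there is an $\varepsilon$-DP algorithm that has excess error at most $\alpha$ with probability at least $1-\beta$ whenever $\inf_{c\in\CC}\err(c)\le\eta$. Conversely, such an algorithm exists only if $S(\alpha)\ge(R+b)/K$ and $S(r,\alpha)\ge(d+b)/K$. In particular, for equal sizes the user complexity is
\[
\widetilde\Theta\left(\frac R{\min(1,m\alpha)\varepsilon}+\frac{d\sqrt\eta}{\sqrt m\alpha\varepsilon}+\frac{d\eta}{m\alpha^2}\right).
\]
\end{theorem}

\section{Conclusion}

We determined, up to an absolute constant, the best bound on the user complexity of pure private agnostic learning in terms of the VC and representation dimensions. We also identified the overhead of agnostic over realizable learning for each class, except when both $m<\ln^2(1/\alpha)$ and $\varepsilon<\alpha\ln(1/\alpha)$. Whether the entropy term of Theorem~\ref{thm:main} can be dropped in that range remains open, as does a constant-factor characterization for unequal contributions. Our algorithms are not computationally efficient in general.

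\appendix

\section{Additional Preliminaries}

\subsection{VC Bounds and Empirical Processes}\label{app:facts}

By Sauer's lemma, $\CC$ realizes at most $(e\ell/d)^d$ labelings of $\ell\ge d$ points. If $\ell r\ge K(d\ln(e/r)+\ln(1/\beta'))$, then with probability at least $1-\beta'$ over $\ell$ i.i.d.\ points, any two concepts at distance greater than $r$ differ on more than $\ell r/2$ of them~\cite{BEHW89}. We will often use $d\ln(ev/d)\le v$.

Let $\xi_i$ be independent random variables and $\sigma_i$ independent uniform signs. The suprema below range over a countable family of tuples $g=(g_i)$ of bounded functions, or over a bounded set $A\subseteq\mathbb R^n$. The first three facts are in~\cite{LT91}. The fourth is Talagrand's inequality for variables that need not be identically distributed~\cite{KR05}.
\begin{itemize}
\item \emph{Symmetrization.} $\E\sup_g|\sum_i(g_i(\xi_i)-\E g_i(\xi_i))|\le2\,\E\sup_g|\sum_i\sigma_ig_i(\xi_i)|$.
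\item \emph{Contraction.} If $\phi$ is $1$-Lipschitz and $\phi(0)=0$, then $\E\sup_{a\in A}|\sum_i\sigma_i\phi(a_i)|\le2\,\E\sup_{a\in A}|\sum_i\sigma_ia_i|$.
\item \emph{Dudley's bound.} If all members of $A$ have Euclidean norm at most $\rho$, and $N(\delta)$ is the Euclidean covering number of $A$, then $\E\sup_{a\in A}|\sum_i\sigma_ia_i|\le K\int_0^\rho\sqrt{\ln(2N(\delta))}\,\mathrm d\delta$.
\item \emph{Concentration.} Suppose the $g_i(\xi_i)$ are centered and bounded by $2$ in absolute value, with total variance at most $V$ for each $g$. Then $Z=\sup_g|\sum_ig_i(\xi_i)|$ satisfies $Z\le2\,\E Z+K(\sqrt{Vs}+s)$ with probability at least $1-e^{-s}$.
\end{itemize}

\subsection{Proofs from Section~\ref{sec:pre}}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
(a) A uniform member of the random set is within distance $u$ of $c$ with probability at least $\frac34e^{-R_u}$. Conversely, $\lceil2e^L\rceil\le e^{L+2}$ independent draws from a prior all miss this ball with probability at most $e^{-2}<1/4$. Finally, concepts with pairwise distances greater than $2u$ have disjoint balls of radius $u$, each of mass at least $e^{-L}$.

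(b) We use the analysis of AdaBoost~\cite{FS97}. Draw $h_1,\dots,h_T$ independently from a fixed $(\gamma,L)$-prior, and fix $c$ and $\D$. Start with weight $1$ on every point. In round $j$, multiply the weight by $\sqrt{(1-\gamma)/\gamma}$ where $h_j\ne c$, and divide it by this number elsewhere. Given the past, with probability at least $e^{-L}$ the hypothesis $h_j$ is within distance $\gamma$ of $c$ under the reweighted distribution. In that case the mean weight is multiplied by at most $2\sqrt{\gamma(1-\gamma)}\le\gamma^{1/10}$. Wherever the majority vote differs from $c$, the final weight is at least $1$. Hence the law of the majority vote is a fixed $(\gamma^{T/10},TL)$-prior. Take $T=\lceil10\ln(1/u)/\ln(1/\gamma)\rceil$ and use (a) together with $R_\gamma=\Omega(1)$.

(c) Any two datasets differ in at most $n$ users. By group privacy, the ball around $c$ has mass at least $(1-\beta)e^{-\varepsilon n}$.
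\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
By Markov's inequality, with probability at least $1-2e^{-P}$ the score vanishes on at least half the mass of $G$. The normalizing constant is then at least $e^{-L}/2$. Also $\E\int_Be^{-Q}\,\mathrm d\pi\le2e^{-P}$. The failure probability is therefore at most $2e^{-P}+4e^{L-P}\le6e^{-2}\beta\le\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $a_i$ be the probability of an output event when user $i$ is chosen, and let $\bar a$ be the average. Replacing user $1$ changes $a_1$ to some $a_1'\le e^{\varepsilon_0}\min_ia_i$. Thus $a_1'-a_1\le(e^{\varepsilon_0}-1)\bar a$, and $\bar a$ grows by a factor of at most $1+(e^{\varepsilon_0}-1)/k$.
\end{proof}

\section{Proofs from Section~\ref{sec:tools}}

\subsection{Proof of Lemma~\ref{lem:dist}}

\begin{proof}
If $64u\ge1$, take $\Lambda=0$. Otherwise let $k_i=\min(m_i,\lfloor1/(64u)\rfloor)$ and $\mu=u\sum_ik_i$. For $K$ large, $\mu\ge\varepsilon\mu\ge S(u)/128\ge9P$. Let $I(f)$ count the users $i$ for which $f$ equals $1$ on at least one of the first $k_i$ examples, and set
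\[
\Lambda(f)=\varepsilon\,(I(f)-2\mu)_+.
\]
This has sensitivity $\varepsilon$. If $\E f\le u$, then $\E I(f)\le\mu$, and the Chernoff bound gives $\Pr[I(f)>2\mu]\le e^{-\mu/3}$. This proves (a).

If $\E f>64u$, then $\E I(f)\ge\sum_i(1-e^{-64uk_i})\ge32\mu$. So the count $I'(f)$ on an independent copy of the data is at least $16\mu$ with probability at least $1/2$. Since $\Lambda(f)<P$ implies $I(f)\le3\mu$, the failure probability in (b) is at most
\[
2\Pr[\exists f\in\F:\ I(f)\le3\mu,\ I'(f)\ge16\mu].
\]
Condition on the unordered pair formed by each user and its copy. Fix a cover of $\F$ for the empirical distribution of the $2\mu/u$ examples read. Each $f$ differs from some $g$ in the cover on at most $4\mu$ of these examples. The event above thus yields a $g$ with $I(g)\le7\mu$ and $I'(g)\ge12\mu$.

For such a $g$, the number $N=I(g)+I'(g)$ is at least $12\mu$, and $I'(g)-I(g)\ge N/4$. Under our conditioning $N$ is fixed, and $I'(g)-I(g)$ is a sum of at most $N$ independent uniform signs. By Hoeffding's inequality, each $g$ contributes probability at most $e^{-N/32}\le e^{-\mu/3}$. The total is at most $2e^{P-\mu/3}\le e^{-P}$.
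\end{proof}

\subsection{Proof of Lemma~\ref{lem:env}}

\begin{proof}
Replacing one user of $\x$ changes each $\A_{\x,c}$ by a factor of at most $e^{2\varepsilon}$ in either direction. The same holds for their maximum and for its total mass $Z_{\x}$. Hence sampling from $\pi_{\x}$ is $4\varepsilon$-DP.

Cover $\CC$ at radius $\delta$ by at most $e^{\Ent(\delta)}$ concepts, under the empirical distribution of the $N$ points read. If $c'$ covers $c$, the two labelings differ on at most $N\delta$ users, so $\A_{\x,c}\le e^{2\varepsilon N\delta}\A_{\x,c'}$. Summing over the cover gives $\ln Z_{\x}\le\Ent(\delta)+2\varepsilon N\delta$.

For fixed $c$, Markov's inequality shows that with probability at least $1-2\beta$, the ball of radius $u$ around $c$ has mass at least $1/2$ under $\A_{\x,c}$. Since $\pi_{\x}\ge\A_{\x,c}/Z_{\x}$, inequality~\eqref{eq:prior} follows. For the second bound on $L$, take $\delta=d/(d+\varepsilon N)$ in~\eqref{eq:haussler}. The claim about properness is immediate.
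\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}

\begin{proof}
Assume first that $\gamma\le r$ and $S(r,\gamma)\ge KP$. Define
\[
k_i=\min\left(m_i,\left\lfloor\frac r{\gamma^2}\right\rfloor\right),\quad w_i=\frac12\min\left(\frac\gamma r,\ \varepsilon,\ \frac\varepsilon{\sqrt{k_ir}}\right),\quad M=\gamma\sum_ik_iw_i,\quad W=\sum_ik_iw_i^2.
\]
If $k_i=m_i$, then $\gamma k_iw_i$ is at least half of the $i$-th term of $S(r,\gamma)$. Otherwise $k_i\ge r/(2\gamma^2)$, and so $\gamma k_iw_i\ge\varepsilon/4$. Hence $M\ge S(r,\gamma)/4$. Also $rW\le M$, because $rw_i\le\gamma$.

Let $\phi$ clip a real number to $[-\varepsilon,\varepsilon]$, and set
\[
T(f)=\sum_i\phi\Big(w_i\sum_{j\le k_i}f(z_{i,j})\Big),\qquad t(c,c')=\bigl(T(\loss_c-\loss_{c'})-M/8\bigr)_+.
\]
The sensitivity is $2\varepsilon$. Note that $T$ is odd and nondecreasing in $f$.

\emph{Step 1: reduction to small means.} For the analysis only, attach an independent uniform $U\in[0,1]$ to each example and write $\xi=(z,U)$. Consider $f=\loss_c-\loss_{c'}$ with $\dis(c,c')\le r$ and $\E f\ge-\gamma/16$. Choose $\theta\in[0,1]$ so that
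\[
g_f(\xi)=f(z)_+\mathbf 1[U\le\theta]-(-f(z))_+
\]
has mean $\min(\E f,\gamma)$. This is possible because the mean is continuous in $\theta$, is nonpositive at $0$, and equals $\E f$ at $1$. Then $g_f\le f$, so $T(g_f)\le T(f)$.

Let $\mathcal G$ be the class of these functions. Its members take values in $\{-1,0,1\}$ and satisfy $\E g^2\le r$ and $|\E g|\le\gamma$. Apply~\eqref{eq:haussler} to $c$, to $c'$ and to the threshold $\theta$. This shows that under any distribution, the $L_2$ covering number of $\mathcal G$ at radius $\delta\le1$ is $\exp(O(d\ln(e/\delta)))$.

\emph{Step 2: expectations.} Fix a user and drop the index $i$. Let $g$ take values in $\{-1,0,1\}$, with $\E g^2\le r$ and mean $\mu\in[0,\gamma]$. Its law is a mixture of the constant $1$, with weight $\mu$, and a symmetric law with second moment at most $r$. So $\sum_{j\le k}g(\xi_j)$ has the law of $B+Y$, where $B\sim\mathrm{Bin}(k,\mu)$ and, given $B$, the variable $Y$ is symmetric with variance at most $kr$. Since $\E\phi(wY)=0$,
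\[
0\le\E\phi(w(B+Y))\le wk\mu.
\]

Now let $\mu=\gamma$ and $\tau=\varepsilon/w\ge2\max(1,\sqrt{kr})$. By Chebyshev's inequality and symmetry, $\Pr[-\tau\le Y\le0\mid B]\ge3/8$. On this event, $\phi(w(B+Y))-\phi(wY)\ge w\min(B,\tau)$. The difference is nonnegative elsewhere. As $1+k\gamma\le1+\sqrt{kr}\le\tau$, we have
\[
\E\min(B,\tau)\ge\E B-\frac{\E B^2}{4\tau}\ge k\gamma\left(1-\frac{1+k\gamma}{4\tau}\right)\ge\frac34k\gamma.
\]
Thus $\E\phi(w(B+Y))\ge wk\gamma/4$. Summing over users, and using oddness for negative means, we get
\begin{equation}\label{eq:means}
\E T(g)\ge-M/16\ \text{ for all }g\in\mathcal G,\qquad \E T(g)\ge M/4\ \text{ if }\E g=\gamma.
\end{equation}

\emph{Step 3: uniform deviations.} We adapt the standard local maximal inequality (see~\cite{GK06}) to our weights. Let
\[
\mathcal R=\E\sup_{g\in\mathcal G}\Big|\sum_{i,j}\sigma_{i,j}w_ig(\xi_{i,j})\Big|,\qquad \widehat V=\max\Big\{rW,\ \sup_{g\in\mathcal G}\sum_{i,j}w_i^2g(\xi_{i,j})^2\Big\}\in[rW,W].
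\]
Use the covering bound for the distribution with mass $w_i^2/W$ on each $\xi_{i,j}$. Dudley's bound gives
\[
\mathcal R=O\left(\sqrt W\,\E\int_0^{\sqrt{\widehat V/W}}\sqrt{d\ln(e/\delta)}\,\mathrm d\delta\right)=O\left(\sqrt{d\ln(e/r)\,\E\widehat V}\right).
\]
Squaring is $1$-Lipschitz on $[-1/2,1/2]$, so symmetrization and contraction give $\E\widehat V\le rW+4\mathcal R$. Since $rW\le M$ and $d\ln(e/r)\le P$, it follows that $\mathcal R=O(\sqrt{MP}+P)$.

Next symmetrize over users and remove $\phi$ by contraction. Then split $g=(g-\E g)+\E g$ and symmetrize the centered part over individual examples:
\begin{align*}
\E\sup_{g\in\mathcal G}|T(g)-\E T(g)|&\le4\,\E\sup_{g\in\mathcal G}\Big|\sum_i\sigma_iw_i\sum_{j\le k_i}g(\xi_{i,j})\Big|\\
&\le8\mathcal R+4\gamma\Big(\sum_ik_i^2w_i^2\Big)^{1/2}\le8\mathcal R+4\sqrt M.
\end{align*}
The last inequality uses $\gamma^2k_i\le r$. Because $\phi$ is $1$-Lipschitz, the variance of $T(g)$ is at most $rW\le M$. By the concentration inequality, with probability at least $1-e^{-P}\ge1-\beta'$,
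\[
\sup_{g\in\mathcal G}|T(g)-\E T(g)|=O(\sqrt{MP}+P).
\]
As $M\ge KP/4$, both this quantity and $P$ are at most $M/16$ when $K$ is large.

\emph{Step 4: conclusion.} On this event, consider $f=\loss_c-\loss_{c'}$ with $\dis(c,c')\le r$. If $\E f\ge\gamma$, then~\eqref{eq:means} gives $T(f)\ge3M/16$, so $t(c,c')\ge M/16\ge P$. If $\E f\le\gamma/16$, then $T(-f)\ge T(g_{-f})\ge-M/8$, so $t(c,c')=0$.

It remains to treat~\eqref{eq:compcost}. Apply the case just proved with radius $\max(r,\gamma)$, height $H$ and privacy parameter $\varepsilon H/P$, and multiply the resulting statistic by $P/H$. For $r\ge\gamma$, the required number of users is~\eqref{eq:compcost}. For $r<\gamma$, it is $O(\frac P\varepsilon(\frac1{m\gamma}+1))$, which is also within~\eqref{eq:compcost}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:filter} and~\ref{lem:release}}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
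Let $c_0$ be a zero of $p$ with excess error at most $\Gamma$. Suppose $q(c)<P$. The first entry of~\eqref{eq:filter} gives $p(c)<\lambda P$, so $\dis(c,c_0)\le r$. Taking $c'=c_0$ in the second entry gives $t(c,c_0)<P$. By~\eqref{eq:comp}, the excess error of $c$ is at most $\Gamma+\gamma$.

To find a zero of $q$, start at $c_0$. As long as possible, move from the current concept $c$ to some $c'$ with $p(c')<p(c)+P$ and $\err(c')<\err(c)-\gamma/16$. There are at most $16\Gamma/\gamma\le\lambda-1$ moves, so the final concept $\bar c$ has $p(\bar c)\le(\lambda-1)P$. Every $c'$ with $p(c')<p(\bar c)+P$ is then within distance $r$ of $\bar c$. Since no further move is possible, $t(\bar c,c')=0$ for these $c'$. For all other $c'$ we have $(p(\bar c)+P-p(c'))_+=0$. Hence $q(\bar c)=0$.

The last assertion holds because maxima, minima and positive parts do not increase uniform distances.
\end{proof}

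\begin{proof}[Proof of Lemma~\ref{lem:release}]
Fix a zero $\bar c$ of $q$, and let $G$ be the ball of radius $u$ around it. The prior is independent of $q$, so $\pi(G)\ge e^{-L}$ with probability at least $1-2\beta$. Condition on such a $\pi$. For $h\in G$ we have $Q(h)\le\Lambda(\bar c\oplus h)$, which vanishes with probability at least $1-e^{-P}$.

Let $B$ consist of the hypotheses at distance greater than $64u$ from all concepts of excess error at most $\Gamma$. Fix $h\in B$. By Lemma~\ref{lem:dist}(b), with probability at least $1-e^{-P}$ all these concepts have $\Lambda(c\oplus h)\ge P$. All other concepts have $q(c)\ge P$, so $Q(h)\ge P$. Now apply Lemma~\ref{lem:exp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

Write $\A(\D)$ for the output distribution of an $\varepsilon$-DP algorithm on data drawn from $\D$.

\begin{lemma}\label{lem:kl}
Suppose $d_{TV}(\D,\D')\le\delta$ and $\KL(\D\|\D')\le\kappa$, where $\kappa=\infty$ is allowed. If an event has probability at least $1/2$ under $\A(\D)$ and probability $p'$ under $\A(\D')$, then
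\[
\frac12\ln\frac1{p'}-\ln2\le\sum_i\min\{m_i\kappa,\ \varepsilon\sqrt{m_i\kappa},\ \varepsilon m_i\delta,\ \varepsilon\}.
\]
\end{lemma}

\begin{proof}
The left side is at most $\KL(\A(\D)\|\A(\D'))$ by data processing. Let $U$ be the set of users for which the first entry attains the minimum. For each $i\notin U$, independently take an optimal coupling $(\z_i,\z_i')$ of $\D^{m_i}$ and $\D'^{m_i}$. By Pinsker's inequality and the union bound, $\Pr[\z_i\ne\z_i']\le\min\{\sqrt{m_i\kappa},m_i\delta,1\}$.

Compare two joint laws of the coupled pairs, the data of $U$, and the output. In the first, $U$ draws from $\D$ and the algorithm reads the $\z_i$. In the second, $U$ draws from $\D'$ and the algorithm reads the $\z_i'$. By the chain rule and group privacy, their divergence is at most $\sum_{i\in U}m_i\kappa+\varepsilon\sum_{i\notin U}\Pr[\z_i\ne\z_i']$. Passing to the output can only decrease it.
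\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $d'=\max(1,d-1)$. There is an example $(x_0,y_0)$ such that the concepts consistent with it shatter $d'$ other points. For $d=1$, this holds because among three concepts some two agree at a point.

Put $\rho=\eta$ if $\eta\ge16\alpha$, and $\rho=8\alpha$ otherwise. For $\theta\in\{0,1\}^{d'}$, let $\D_\theta$ have mass $1-\rho$ on $(x_0,y_0)$ and mass $\rho/d'$ on each shattered point. The $j$-th point has label $\theta_j$ with probability $1/2+4\alpha/\rho$. Let $\D_*$ be the same distribution with fair labels on the shattered points. The optimal error under $\D_\theta$ is $\rho/2-4\alpha\le\eta$. A hypothesis with excess error at most $\alpha$ lies in the set $G_\theta$ of hypotheses that differ from $\theta$ on at most $d'/8$ points.

We have $d_{TV}(\D_\theta,\D_*)=4\alpha$. If $\eta\ge16\alpha$, the divergence in either direction is $O(\alpha^2/r)$. Otherwise $r\le17\alpha$, and so $S(\alpha)\le17S(r,\alpha)$. In both cases and both directions, the sum in Lemma~\ref{lem:kl} is $O(S(r,\alpha))$.

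The sets $G_\theta$ for two complementary vectors are disjoint. Hence for some $\theta$, the complement of $G_\theta$ has probability at least $1/2$ under $\A(\D_*)$. It has probability at most $\beta$ under $\A(\D_\theta)$. Since $b/2-\ln2\ge b/4$, we obtain $S(\alpha)\ge S(r,\alpha)=\Omega(b)$. From now on, additive constants can be absorbed into these quantities.

In the other direction, every $G_\theta$ has probability at least $e^{-O(S(r,\alpha))}$ under $\A(\D_*)$. By Hoeffding's inequality, a fixed hypothesis belongs to at most an $e^{-d'/4}$ fraction of these sets. Averaging over $\theta$ gives $S(r,\alpha)=\Omega(d)$.

Finally, take any $c\in\CC$ and any distribution $\mu$ on $\X$. Mix $\mu$, with weight $4\alpha$, with the point mass at $x_0$, and label by $c$. On this distribution the output is within $\mu$-distance $1/4$ of $c$ with probability at least $1/2$. By Lemma~\ref{lem:kl}, the same event has probability at least $e^{-O(S(\alpha))}$ when all examples equal $(x_0,c(x_0))$. So the average of the output distributions on the constant datasets $(x_0,0)$ and $(x_0,1)$ is a fixed $(1/4,O(S(\alpha)))$-prior. Lemma~\ref{lem:prior}(a) gives $R=O(S(\alpha))$.
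\end{proof}

\section{Proofs from Section~\ref{sec:equal}}

\subsection{Proof of Lemma~\ref{lem:relabel}}

\begin{proof}
The labeling given by a zero of $q$ has score zero. By Sauer's lemma, $\Pr[Q(\y)\ge P]\le(e\ell/d)^de^{-P}\le\beta'$. If $Q(\y)<P$, some $c_0$ has both $q(c_0)<P$ and $\|c_0(\x)-\y\|_1<P$. This concept has excess error at most $\Gamma$, and $p(c_0)=0$.

Any two members of $\{p<P'\}$ differ on fewer than $2(P+P')\le\ell r/2$ points of $\x$. By Appendix~\ref{app:facts}, with probability at least $1-\beta'$ all such pairs are within distance $r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Let $J=\lceil\log_2(P/v)\rceil$. For $0\le j\le J$ and constants $K_1,K_2$ chosen below, set
\[
r_j=16^{-j},\quad\gamma_j=\alpha\,2^{-\min(j,J-j)/2},\quad\beta_j=\beta2^{-j},\quad P_j=K_1v2^j,\quad\ell_j=\lceil K_1K_2v\,64^j\rceil.
\]
Let $\Gamma_0=\alpha$ and $\Gamma_{j+1}=\Gamma_j+\gamma_j$, so that $\Gamma_{J+1}\le8\alpha$. Let $\lambda_j=\lceil16\Gamma_j/\gamma_j\rceil+1\le130\cdot2^{j/2}$ and $H_j=d\ln(e/r_j)+\ln(1/\beta_j)=O(v(j+1))$.

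Round $j=0,\dots,J$ has three steps, each using fresh users.
\begin{enumerate}
\item If $j=0$, let $p_0=0$. Otherwise obtain $p_j$ from the relabeling step with $q_{j-1}$, $P_{j-1}$ and $\ell_j$ points. Each point is the first unlabeled example of a random user from its own block of $\lceil e^8/\varepsilon\rceil$ users.
\item Compute a comparison test $t_j$ with parameters $r_j,\gamma_j,\beta_j,P_j$.
\item Define $q_j$ from $p_j$ and $t_j$ by~\eqref{eq:filter}, with $\lambda_j$ and $P_j$.
\end{enumerate}
The result is $q_J$.

\emph{Accuracy.} We have $d\ln(e\ell_j/d)+\ln(1/\beta_j)\le v\ln(K_1K_2)+O(v(j+1))$. Given $K_2$, we may therefore choose $K_1$ so that this is at most $P_{j-1}$ for all $j\ge1$, and so that $H_j\le P_j$ for all $j$. Then
\[
\ell_jr_j\ge K_22^jP_j\ge\frac{K_2}{132}\,(P_{j-1}+\lambda_jP_j+H_j).
\]
For $K_2$ large, Lemma~\ref{lem:relabel} thus applies with $P'=\lambda_jP_j$. The function $p_0$ is an $(\alpha,1,\lambda_0P_0)$-locator. By induction, using Lemmas~\ref{lem:comp},~\ref{lem:filter} and~\ref{lem:relabel}, each $p_j$ is a $(\Gamma_j,r_j,\lambda_jP_j)$-locator and each $q_j$ is a $(\Gamma_{j+1},P_j)$-filter. The total failure probability is at most $3\sum_j\beta_j\le6\beta$. As $P_J\ge P$, the result is an $(8\alpha,P)$-filter.

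\emph{Number of users.} We sum~\eqref{eq:compcost} over the rounds. From $\gamma_j\ge\alpha2^{-j/2}$ we get
\[
\sum_j\frac{H_jr_j}{\gamma_j^2}=O\Big(\frac v{\alpha^2}\sum_j(j+1)8^{-j}\Big)=O\Big(\frac v{\alpha^2}\Big),\qquad\sum_j\frac{P_j\sqrt{r_j}}{\gamma_j}=O\Big(\frac v\alpha\sum_j2^{-j/2}\Big)=O\Big(\frac v\alpha\Big).
\]
From $\gamma_j\ge\alpha2^{-(J-j)/2}$ we get $\sum_jP_j/\gamma_j=O(P/\alpha)$. Also $\sum_jP_j=O(P)$. The relabeling steps take $O(\sum_j\ell_j/\varepsilon)=O(v(P/v)^6/\varepsilon)$ users. Together these give the stated bound.

\emph{Privacy.} This part makes no assumption on the data. Later steps access $q_j$ only through a single exponential mechanism, in the next relabeling step or in the release step. So a uniform change of $\delta$ in $q_j$ changes the final output probabilities by a factor of at most $e^{2\delta}$. Condition on the rounds before $j$. Given $p_j$, replacing a user of $t_j$ changes $q_j$ by at most $2\varepsilon$. The algorithm is therefore $4\varepsilon$-DP for these users.

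Now let $\x$ and $\x'$ be two samples for the relabeling step of round $j$ that differ in one point. Fix a labeling $\y^-$ of their common points that is realized by $\CC$. It has one or two realized extensions to each sample. For any extensions $\y,\y'$ and any $c$,
\[
\bigl|\,\|c(\x)-\y\|_1-\|c(\x')-\y'\|_1\bigr|\le1.
\]
The scores of $\y$ and $\y'$ thus differ by at most $1$. The total weight of the extensions of $\y^-$ changes by a factor of at most $2e$, and so the probability of $\y^-$ changes by a factor of at most $4e^2$. The same inequality shows that the two versions of $p_j$ differ by at most $1$, and hence those of $q_j$ by at most $2$. Given $\y^-$, output probabilities therefore change by a factor of at most $e^4$.

Since $4e^6\le e^8$, the algorithm is $8$-DP with respect to each point of $\x$. By Lemma~\ref{lem:sub}, it is $\varepsilon$-DP for the users in the corresponding block.
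\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
An agnostic learner is also a realizable learner, and Lemma~\ref{lem:lower} with $\eta=1$ gives $\nag=\Omega(\Phi)$. This proves the lower bound. The claim about the last term follows from~\eqref{eq:haussler}.

For the upper bound, let $\A$ be an $\varepsilon$-DP $(\alpha,\beta)$-realizable learner with $n_0$ users. We construct an $O(\varepsilon)$-DP $(O(\alpha),O(\beta))$-agnostic learner with $O(n_*)$ users, where
\[
n_*=n_0+\Phi+\frac{\Ent(2\alpha)}{m\alpha\varepsilon}.
\]
This suffices: we can then rescale $\alpha$ and $\beta$, and restore the privacy parameter by Lemma~\ref{lem:sub} with blocks of constant size. All components below use disjoint groups of users.

Put $a=3+\varepsilon n_0/v+1/(\sqrt m\alpha)$, so that $av/\varepsilon=O(n_*)$. If $v\le P=O(v+d\ln a)$, then $(P/v)^6=O(\ln^6a)=O(a)$. For such $P$, Lemma~\ref{lem:chain} needs
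\begin{equation}\label{eq:chaincost}
O\left(n_*+\frac P{m\alpha\varepsilon}\right)
\end{equation}
users.

\emph{Case 1: $m\le1/\alpha$.} Here $a\ge\alpha^{-1/2}$, so $m\le1/\alpha\le a^2$ and $\varepsilon n_0m\le va^3$. Apply Lemma~\ref{lem:env} to $\A$, taking the better of its second bound and the choice $\delta=2\alpha$. We obtain a private $(\alpha,L)$-prior with
\[
L=O(v+d\ln a)\quad\text{and}\quad L\le1+\Ent(2\alpha)+4\varepsilon n_0m\alpha.
\]
Let $P=L+\Ent(2\alpha)+v+2$. The first estimate and~\eqref{eq:haussler} give $P=O(v+d\ln a)$. The second gives $P/(m\alpha\varepsilon)=O(n_*)$.

Run Lemma~\ref{lem:chain} and then the release step with this prior. The distance test in the release step takes $O(P/(m\alpha\varepsilon))$ users, so by~\eqref{eq:chaincost} the total is $O(n_*)$. The algorithm is $8\varepsilon$-DP. By Lemma~\ref{lem:release}, its excess error is at most $72\alpha$ with probability at least $1-9\beta$.

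\emph{Case 2: $m>1/\alpha$.} By Lemma~\ref{lem:prior}, the output distribution of $\A$ on an arbitrary fixed dataset is a fixed $(\alpha,av)$-prior $\nu$, and $\Ent(2\alpha)\le av$. In this case a distance test of height $P$ and any scale at least $\alpha$ takes $O(P/\varepsilon)$ users.

We first release a coarse hypothesis. Let $u=\max(\alpha,a^{-2})$. Corollary~\ref{cor:real}, applied to $\nu$, gives a $(64u,\beta)$-realizable learner that has $O(av/\varepsilon)$ users and reads at most $a^2$ examples from each. Lemma~\ref{lem:env} turns it into a private $(64u,L)$-prior with $L=O(v+d\ln a)$. Let $P=L+\Ent(128u)+v+2=O(v+d\ln a)$. Run Lemma~\ref{lem:chain} and the release step with this prior. Since $P/(m\alpha\varepsilon)\le P/\varepsilon=O(av/\varepsilon)$, this takes $O(n_*)$ users. The result $h_1$ is $8\varepsilon$-DP. With probability at least $1-9\beta$, it is within distance $u_1=64^2u$ of a concept of excess error at most $8\alpha$. Condition on such an $h_1$.

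Let $P'=Kav$ and $r=\min(1,128u_1)$. Take a distance test $\Lambda$ of scale $u_1$ and height $129P'$. By Lemma~\ref{lem:dist} and the triangle inequality, $p(c)=\Lambda(c\oplus h_1)$ is an $(8\alpha,r,129P')$-locator with probability at least $1-2\beta$.

Next take a comparison test with parameters $r,\alpha,\beta,P'$. Since $r\ge a^{-2}$, the quantity $H=d\ln(e/r)+b$ is at most $P'$. Moreover, $Hr=O(v)$ and
\[
\frac{\sqrt r}{\sqrt m\alpha}=O\left(\frac1{\sqrt{m\alpha}}+\frac1{a\sqrt m\alpha}\right)=O(1).
\]
So~\eqref{eq:compcost} is $O(v/(m\alpha^2)+av/\varepsilon)=O(n_*)$. Lemma~\ref{lem:filter}, with $\lambda=129$, gives a $(9\alpha,P')$-filter.

Finally, run the release step with this filter and the fixed prior $\nu$ at scale $\alpha$. Lemma~\ref{lem:release} applies because $P'\ge av+b+2$. The excess error is at most $73\alpha$, and the total failure probability is $O(\beta)$. The last filter has sensitivity $2\varepsilon$ in the new users, and the earlier users enter only through $h_1$. Hence the algorithm is $8\varepsilon$-DP.

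If $\A$ is proper, then in both cases the base measure of the final release step is supported on $\CC$. The new learner is then proper too.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
Lemma~\ref{lem:prior} gives $R_\alpha=O(R\ln(1/\alpha))$. For every constant $K$, it also gives $R_{\alpha/K}=O(R_\alpha)$ and $\Ent(\alpha/K)=O(R_\alpha)$. By Corollary~\ref{cor:real}, used with $\varepsilon/2$,
\[
\nre(\alpha/K,\beta/K)=O\left(\frac{R_\alpha+b}{\min(1,m\alpha)\varepsilon}\right).
\]
Theorem~\ref{thm:main} and $d=O(R_\alpha)$ now give the upper bound.

By Lemma~\ref{lem:lower}, every agnostic learner has $n=\Omega(\Phi)$ and $S(\alpha)=\varepsilon n\min(1,m\alpha)=\Omega(R+b)$. This proves (b). For thresholds, $R_\alpha\le\ln(|\X|+1)=O(R)$ by~\cite{FX14}. Parts (a) and (c) of Lemma~\ref{lem:prior} give $R_\alpha\le\varepsilon n+3=O(\varepsilon n)$, which proves (a).

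For (c), it remains to construct a class that forces $S(\alpha)=\Omega(k\ln(1/\alpha))$. Let $\F$ consist of $N\lceil\ln N\rceil$ independent uniform $k$-subsets of $\{1,\dots,N\}$. As $N\to\infty$, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] No two members of $\F$ share three points. Indeed, each pair does so with probability $O(k^6/N^3)$.
\item[(ii)] Every set of at most $2\alpha N$ points contains at least half of $F$ for at most a $2(8\alpha)^{k/2}$ fraction of the $F\in\F$. Indeed, for a fixed set each $F$ has this property with probability at most $2^k(2\alpha)^{k/2}$. Since $|\F|/N\to\infty$, Hoeffding's inequality permits a union bound over all $2^N$ sets.
\end{enumerate}
Fix such a family with $k/N\le\alpha/2$. Let $\CC$ consist of the indicators of its members and of all subsets of $d$ additional points. No concept meets both parts of the domain, and by (i) no four points of the first part are shattered. So the VC dimension is $d$.

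To bound $R$, hash the domain at random into $16k$ buckets and take all unions of buckets as hypotheses. A concept has at most $k$ positive points, so the union of their buckets has expected distance at most $1/16$ from it. Markov's inequality gives $R\le16k\ln2\le12k$.

For $F\in\F$, let $\D_F$ draw a uniform point of $F$ with probability $4\alpha$ and a uniform point of $\{1,\dots,N\}$ otherwise, with labels given by $F$. Let $\D_*$ be uniform on $\{1,\dots,N\}$ with label $0$. Then $d_{TV}(\D_F,\D_*)\le5\alpha$. By Lemma~\ref{lem:kl} and $S(\alpha)=\Omega(1)$, a draw from $\A(\D_*)$ has error at most $\alpha$ under $\D_F$ with probability at least $e^{-O(S(\alpha))}$.

Such a hypothesis is positive on at least half of $F$, and on at most $\alpha N/(1-4\alpha)+k\le2\alpha N$ points of the first part. Averaging over $F$ and using (ii) gives $e^{-O(S(\alpha))}\le2(8\alpha)^{k/2}$. As $\alpha\le1/16$, we conclude that $S(\alpha)=\Omega(k\ln(1/\alpha))$.
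\end{proof}

\section{Proof of Theorem~\ref{thm:unequal}}

\begin{proof}
The necessary conditions are Lemma~\ref{lem:lower}. Rescaling $\varepsilon$, $\alpha$ or $r$ by a constant changes $S$ by at most a constant factor. For sufficiency, it is therefore enough to achieve privacy $O(\varepsilon)$, excess error $O(\alpha)$ and failure probability $O(\beta)$.

Sort the users by size and deal them cyclically into four groups. Each term of $S$ is nondecreasing in $m_i$ and at most $1$. So each group carries at least an eighth of both $S(\alpha)$ and $S(r,\alpha)$. A comparison of the individual terms also shows that
\[
\alpha S(\alpha)\le S(r,\alpha)\le S(\alpha)\le S(u)\qquad(u\ge\alpha).
\]
Let $P=S(r,\alpha)/K_1$. For a large constant $K_1$, every group supports a distance test of height $17P$ at any scale $u\ge\alpha$. It also meets the condition on $S$ for a comparison test of height $P$, gap $\alpha$ and radius $r'=\min(1,128r)$. Taking the constant $K$ of the theorem much larger than $K_1$ ensures that $P/2\ge\Ent(2\alpha)+d\ln(e/\alpha)+b+2$.

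By Lemma~\ref{lem:prior} and Corollary~\ref{cor:real}, the first group supports a $(64\alpha,\beta)$-realizable learner. The number $N$ of examples it reads satisfies $\varepsilon N\le S(\alpha)/\alpha\le S(r,\alpha)/\alpha^2$. Lemma~\ref{lem:env} gives a private $(64\alpha,L)$-prior with
\[
L=O\bigl(d\ln(1/\alpha)+d\ln(S(r,\alpha)/d)\bigr).
\]
This is at most $P/2$ for $K$ large, because $S(r,\alpha)/d\ge K\ln(1/\alpha)$.

On the second group, take a distance test of scale $r$ and height $17P$, and let $p(c)=\Lambda(\loss_c)$. Fix a concept of excess error at most $\alpha$. Its error is at most $r$. With probability at least $1-2\beta$, it is a zero of $p$ and all members of $\{p<17P\}$ have error at most $64r$. Then $p$ is an $(\alpha,r',17P)$-locator.

A comparison test on the third group and Lemma~\ref{lem:filter} give a $(2\alpha,P)$-filter, except with probability $\beta$. This function has sensitivity $2\varepsilon$. Run the release step with it, using the prior from the first group and a distance test on the fourth. The algorithm is $8\varepsilon$-DP, and by Lemma~\ref{lem:release} its excess error is $O(\alpha)$ with probability $1-O(\beta)$.

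For equal sizes, solve the two conditions for $n$. The terms that arise from the summand $\alpha$ in $r$ are absorbed by the term involving $R$, since $d=O(R)$.
\end{proof}

\end{document}
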